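\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}

\title{Measuring the Price of Fairness Before Learning Is Possible:\\
Sublinear-Sample Estimation and Its Limits\\ Under Subpopulation Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

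\begin{document}
\maketitle

\begin{abstract}
The price of fairness is usually measured by training a fair model and a baseline and comparing their risks. With $d$ features, this needs on the order of $d$ samples from the underrepresented group, however the data are reweighted. We determine how many samples the measurement itself needs. For linear models with any convex Lipschitz loss, unknown sub-Gaussian features, arbitrary labels and a mean-parity constraint, we prove: (i)~the fairness--utility frontier can be estimated to any fixed accuracy from $d^{1-c}$ samples, where $c>0$; (ii)~the best exponent saving is $c=\exp(-\widetilde\Theta(\tau))$, where $\tau$ is the iteration complexity of \emph{accelerated gradient descent}, when the sub-Gaussian constant may grow polynomially with the inverse accuracy; (iii)~consistent estimation from $n$ minority samples is possible if and only if $d\le n^{1+o(1)}$. The lower bounds are information-theoretic and hold for logistic regression. For the zero-one loss there is no saving over learning. The results extend the Kong--Valiant theory of estimating learnability from the squared loss to all convex Lipschitz losses, and show that the saving becomes exponentially smaller.
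\end{abstract}

\section{Introduction}
\label{sec:intro}

A reported fairness--utility tradeoff is a difference between the risks of two trained models. Asiaee and Aryan \cite{AA26} observe that this difference combines the intrinsic price of fairness with the errors of both models, and that underrepresentation of a group enlarges those errors. They propose to reduce them by shrinkage reweighting before the comparison is made.

Suppose, however, that a clinical model has many more features than there are patients from the minority group. Then no reweighting can be relied on to produce a near-optimal baseline. The comparison may report that fairness is free only because neither model has learned anything.

We therefore ask:
\begin{quote}
\emph{How many minority samples does it take to measure the true price of fairness? Can it be measured from too few samples to learn a useful model?}
\end{quote}

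For linear models with convex losses it can, and we identify the quantity that limits the saving. Table~\ref{tab:main} summarizes the answer.

\begin{table}[h]
\centering
\caption{Samples needed for accuracy $\eps$ in dimension $d$. The first row concerns the optimal risk and the others the price of fairness. The first four rows omit factors independent of $d$. In rows two to four the sub-Gaussian constant is $\eps^{-2}$, the quantity inside $\widetilde\Theta$ exceeds an absolute constant, and $\widetilde\Theta$ hides $\log^2(1/\eps)$.}
\label{tab:main}
\medskip
\begin{tabular}{lll}
\toprule
Loss & Samples & Reference\\
\midrule
Squared, no ridge penalty & $d^{1-\Theta(\sqrt\eps)}$ & Kong and Valiant \cite{KV18}\\
Logistic, ridge penalty $\mu\ge\eps$ & $d^{1-\exp(-\widetilde\Theta(1/\sqrt\mu))}$ & Theorem~\ref{thm:main}\\
Logistic, no ridge penalty & $d^{1-\exp(-\widetilde\Theta(1/\sqrt\eps))}$ & Theorem~\ref{thm:main}\\
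Worst convex Lipschitz loss & $d^{1-\exp(-\widetilde\Theta(1/\eps))}$ & Theorem~\ref{thm:main}\\
Zero-one & $\Theta(d/\eps^2)$ & Proposition~\ref{prop:zeroone}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Why this matters for fairness evaluation.}
Whether a tradeoff is intrinsic determines whether more data could remove it. The question is most pressing when minority data are scarce. Our upper bound shows that it can be answered in a regime where good models cannot be trained. Our lower bound applies to every evaluation protocol, whatever weights, debiasing or computation it uses.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Measurement with sublinear data} (Theorem~\ref{thm:main}(a)). One estimator recovers the frontier from $d^{1-c}$ samples. It needs no model for the labels, no knowledge of the feature covariance and no unlabeled data.
\item \textbf{A nearly matching lower bound} (Theorem~\ref{thm:main}(b)). Up to logarithmic factors, $\log(1/c)$ is the number of iterations that Nesterov's method needs on the population objective.
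\item \textbf{The threshold for consistency} (Corollary~\ref{cor:threshold}). It is $d\le n^{1+o(1)}$.
\item \textbf{Consequences for comparing trained models} (Section~\ref{sec:eval}). For the logistic loss, such comparisons can miss the entire price when $n=o(d)$. For the zero-one loss, the empirical comparison is rate-optimal.
\end{enumerate}
Complete proofs are in Appendix~\ref{app:proofs}.

\paragraph{Distinction from earlier work on estimating learnability.}
Kong and Valiant \cite{KV18} showed that the optimal squared error of a linear model can be estimated from a sublinear number of samples even when the covariance is unknown, and proved matching lower bounds. They also treated classification with Gaussian features and a well-specified link, leaving general losses and distributions open. Their statistics multiply inner products along \emph{paths} of samples. We show that general losses call for \emph{trees}, and that trees of exponential size cannot be avoided.

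\section{Related Work}

\paragraph{The price of fairness and its estimation.}
Menon and Williamson \cite{MW18} describe the population tradeoff. Chen et al.\ \cite{CJS18} and Wang et al.\ \cite{WHGC23} separate intrinsic disparity from disparity caused by limited data or modeling choices. Liu and Molinari \cite{LM24} develop large-sample inference for a fairness--accuracy frontier. We study the regime in which the underlying predictors cannot be estimated.

\paragraph{Reweighting under subpopulation shift.}
Holstege et al.\ \cite{HWGD25} and Asiaee and Aryan \cite{AA26} choose group weights to balance bias against variance. Chakraborty and Maity \cite{CM26} study the cost of not knowing the biases of the sources. These works aim to estimate a good parameter, whereas we estimate only optimal values.

\paragraph{Functional estimation in high dimensions.}
Dicker \cite{D14} and Verzelen and Gassiat \cite{VG18} study signal strength in linear models. Together with \cite{KV18}, the latter work gives the squared-loss antecedent of our consistency threshold. Chen et al.\ \cite{CLM24} give moment estimators for generalized linear models, chiefly with Gaussian designs. Lin et al.\ \cite{LSMDW24} debias general $Z$-estimators when $d$ is well below $n$. We use polynomial approximation as in Lepski et al.\ \cite{LNS99} and higher-order $U$-statistics as in Robins et al.\ \cite{RLTV08}.

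\paragraph{Trees, percolation and acceleration.}
Tree expansions of iterative algorithms are familiar from message passing \cite{BLM15,MW22}. Replacing a noisy channel by an erasure channel is the information-percolation method of Polyanskiy and Wu \cite{PW20}; see also \cite{AB20}. The accelerated method and the chain-shaped hard objective are due to Nesterov \cite{N04}. Our new step is to cancel the correlations along that chain with rare large samples. This converts an optimization lower bound into a statistical one.

\section{Problem Setup}
\label{sec:setup}

\subsection{Distributions and Losses}

An observation is $Z=(X,Y,A)\in\R^d\times\mathcal Y\times\{0,1\}$. The law $P_a$ of $(X,Y)$ in group $a$ is the same in training and deployment, and $\E_a$ denotes expectation under it. The target proportions $\pi_0,\pi_1$ are known. We observe $n_a$ independent samples from $P_a$, and $n=\min(n_0,n_1)$ is the minority sample size.

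\begin{assumption}[Features]
\label{ass:features}
For a known $K\ge2$, both groups and every unit vector $v$,
\[
\E_a\ip vX^2\le1,\qquad \E_a\exp(\ip vX^2/K^2)\le2 .
\]
\end{assumption}

\begin{assumption}[Loss]
\label{ass:loss}
The loss $\ell(u,y)$ is known and measurable. In $u$ it is convex, $1$-Lipschitz and $\beta$-smooth, where $\beta\in[1/4,\infty]$. The value $\beta=\infty$ imposes no smoothness.
\end{assumption}

The logistic, hinge, absolute and quantile losses all qualify. For a ridge parameter $\mu\in[0,1]$, the target risk relative to the zero predictor is
\[
\Risk(\theta)=\sum_a\pi_a\,\E_a\big[\ell(\ip\theta X,Y)-\ell(0,Y)\big]+\frac\mu2\|\theta\|^2 .
\]

\subsection{Fairness Constraint and Sample Complexity}

We use the standard convex form of demographic parity, which compares the mean scores of the groups \cite{CKKAZ13,ZVGG17}. Parity of thresholded decisions is treated in Section~\ref{sec:zeroone}. Let $m=\E_1X-\E_0X$, so that $\|m\|\le2$.

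\begin{definition}[Price of fairness]
For a tolerance $\alpha>0$, let
\[
\Phi(\alpha)=\min\{\Risk(\theta):\|\theta\|\le1,\ |\ip m\theta|\le\alpha\},\qquad
\Delta(\alpha)=\Phi(\alpha)-\Phi(2).
\]
\end{definition}

The constraint is vacuous at $\alpha=2$, so $\Phi(2)$ is the optimal risk without it.

\begin{definition}[Sample complexity]
For $\eps\in(0,1/2]$, let $n^*(d,\eps)$ be the least $n\ge1$ with the following property. For every admissible loss and target, some estimator using $n$ samples per group satisfies
\[
\Pr\Big(\sup_{\alpha\ge\eps}|\widehat\Delta(\alpha)-\Delta(\alpha)|\le\eps\Big)\ge\frac23
\]
for all $P_0,P_1$ obeying Assumption~\ref{ass:features}.
\end{definition}

Our bounds depend on
\[
\bar\beta=\min(\beta,1/\eps),\qquad \bar\mu=\max(\mu,\eps),\qquad
\tau=\sqrt{\bar\beta/\bar\mu}\in[1/2,\,1/\eps].
\]
Up to a logarithm, $\tau$ is the number of accelerated gradient steps that reach accuracy $\eps$ on the smoothed objective.

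\section{Theory: The Sample Complexity of the Price of Fairness}
\label{sec:theory}

The analysis has two parts. We relate the sample size $d^{1-1/k}$ to statistics indexed by trees with $k$ vertices. We also determine how large a tree is needed to express the price of fairness.

\subsection{Small Trees Can Be Estimated}

Let $\bar P$ be the law of $Z$ when $A$ is a fair coin. Flipping $n$ coins, and each time taking an unused sample from the indicated group, gives $n$ independent draws from $\bar P$.

\begin{definition}[Tree moment]
For a tree $H$ and functions $f_v:\mathcal Y\times\{0,1\}\to[-1,1]$ attached to its vertices, the tree moment is
\[
\E\Big[\prod_{v\in V(H)}f_v(Y_v,A_v)\prod_{uv\in E(H)}\ip{X_u}{X_v}\Big],
\]
where the $Z_v$ are independent draws from $\bar P$.
\end{definition}

\begin{lemma}[Variance bound]
\label{lem:variance}
If $n\ge k$, a tree moment with $k$ vertices has an unbiased estimator with variance at most
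\[
C(k,K)\sum_{j=1}^k\frac{d^{\,j-1}}{n^j}.
\]
\end{lemma}

\begin{proof}[Proof sketch]
Give each vertex its own batch and average over all choices of samples. When two choices share $j$ vertices, root the tree at one of them. Each of the other $j-1$ costs a factor $d$, and the unshared vertices cost only constants. See Appendix~\ref{app:variance}.
\end{proof}

\subsection{Trees Determine the Frontier}

\begin{lemma}[Tree approximation]
\label{lem:approx}
There is a finite set $\mathcal G$ of pairs $(\lambda,\nu)$, and for each pair a linear combination $\tilde\varphi(\lambda,\nu)$ of tree moments, such that
\[
\Big|\Phi(\alpha)-\max_{(\lambda,\nu)\in\mathcal G}\big\{\tilde\varphi(\lambda,\nu)-\alpha|\lambda|-\nu/2\big\}\Big|\le10\eps
\qquad\text{for all }\alpha\ge\eps .
\]
Each tree has at most $\exp\big(O(\tau\log(1/\eps)\log(K/\eps))\big)$ vertices. The grid, trees, vertex functions and coefficients do not depend on $d$, $P_0$ or $P_1$. The number of terms and the coefficients are bounded in terms of $\eps$ and $K$.
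\end{lemma}

\begin{proof}[Proof sketch]
Dualize both constraints and run Nesterov's method on the population Lagrangian, with the derivative of the loss replaced by a polynomial. Every iterate is then a combination of rooted trees. One step multiplies their size by at most the degree plus one. See Appendix~\ref{app:approx}.
\end{proof}

\subsection{Large Trees Cannot Be Seen}
\label{sec:embedding}

For the converse we hide a low-dimensional problem in random directions. Let $Q$ be a law of $(\xi,O)$, where $\xi\in[-M,M]^T$ is latent and $O$ is observed and takes finitely many values. Fix a noise level $s>0$, a block length $L\ge M^2/s^2$ and signs $u\in\{\pm1\}^{T\times L}$. An \emph{embedded observation} consists of $O$ and variables $X_{ji}\in\{\pm s\}$ that are independent given $(\xi,O)$, with
\begin{equation}
\E[X_{ji}\mid\xi,O]=\xi_j u_{ji}/\sqrt L .
\label{eq:embed}
\end{equation}
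Write $\mathbf Q^{(n)}$ for the law of $n$ independent embedded observations that share one uniformly random $u$.

A \emph{colored tree} has a color $j(e)\in\{1,\dots,T\}$ on each edge and a value $o_v$ of $O$ on each vertex. Its moment is
\begin{equation}
t_Q(H)=\prod_{v\in V(H)}\E_Q\Big[\one\{O=o_v\}\prod_{e\ni v}\xi_{j(e)}\Big].
\label{eq:colored}
\end{equation}

\begin{lemma}[Indistinguishability]
\label{lem:percolation}
Let $k\ge2$. Suppose that $t_{Q_+}(H)=t_{Q_-}(H)$ for every colored tree with fewer than $k$ vertices. Then there is $c=c(k,T,M,s)>0$ such that
\[
\mathrm{TV}\big(\mathbf Q_+^{(n)},\mathbf Q_-^{(n)}\big)\le\tfrac14\qquad\text{whenever } n\le c\,L^{1-1/k}.
\]
\end{lemma}

\begin{proof}[Proof sketch]
Each feature value is less informative than an underlying bit revealed with probability $O(1/L)$. The revealed bits form a sparse bipartite graph between samples and coordinates. This graph is usually a forest with fewer than $k$ samples per component, and on such a forest the two laws agree. See Appendix~\ref{app:percolation}.
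\end{proof}

\subsection{Some Frontiers Require Exponentially Large Trees}

\begin{lemma}[A hard pair]
\label{lem:hard}
Let $\tau\ge1800$, $K\ge\eps^{-2}$ and $\pi_0=\pi_1=1/2$. Take the loss
\[
\ell(z,y)=w^{-1}\log(1+e^{-wyz}),\qquad y\in\{\pm1\},\qquad w=\min\{4\beta,\,1/(100\eps)\}.
\]
There are a point mass $P_0$, a noise level $s$, and two latent laws $Q_\pm$, in which $O$ holds the label and one further feature, with these properties.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Their colored tree moments agree on all trees with fewer than $3^{\tau/3000}$ vertices.
\item If $P_1$ is any embedding of $Q_\pm$, then Assumption~\ref{ass:features} holds.
\item There are numbers $\Delta_\pm^\circ$ with $\Delta_+^\circ-\Delta_-^\circ\ge7\eps$ such that $|\Delta(\eps)-\Delta_\sigma^\circ|\le2\eps$ for every embedding of $Q_\sigma$, $\sigma=\pm$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch]
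The risk couples $\Theta(\tau)$ coordinates in a chain. The price depends on whether the two ends are pulled in the same direction. Rare large samples cancel the correlation between neighbors, but barely change a Lipschitz risk. A tree can then pass from one color to the next only through a vertex of degree at least four, so its size triples with each step toward the middle of the chain. See Appendix~\ref{app:hard}.
\end{proof}

\subsection{Main Theorem}

\begin{theorem}[Sample complexity of the price of fairness]
\label{thm:main}
There are absolute constants $c_0,C_0>0$ for which the following holds, with $c,C>0$ independent of $d$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item For all $\eps,K,\beta,\mu$,
\[
n^*(d,\eps)\le C\,d^{\,1-1/k_+},\qquad k_+=\exp\big(C_0\,\tau\log(1/\eps)\log(K/\eps)\big).
\]
\item If $\tau\ge C_0$ and $K\ge\eps^{-2}$, then
\[
n^*(d,\eps)\ge c\,d^{\,1-1/k_-},\qquad k_-=\exp(c_0\tau).
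\]
This holds even if $P_0$ is known and only $\Delta(\eps)$ is required. When $\beta=1/4$, it holds for the standard logistic loss.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Lemma~\ref{lem:approx} with $\eps'=\eps/22$, which changes $\tau$ by at most a constant factor. Let $k$ bound the sizes of the trees. If $n\ge Cd^{1-1/k}$ with $C\ge k$, then $d^{j-1}/n^j\le1/C$ for $1\le j\le k$. Take $C$ large. By Lemma~\ref{lem:variance} and Chebyshev's inequality, with probability at least $2/3$ every $\tilde\varphi(\lambda,\nu)$ is estimated within $\eps'$. On this event every $\Phi(\alpha)$ with $\alpha\ge\eps'$ is estimated within $11\eps'$, and so every such $\Delta(\alpha)$ is estimated within $\eps$.

(b) Embed the pair from Lemma~\ref{lem:hard} with $L=\lfloor(d-1)/T\rfloor$, and pad the features with zeros. Bounded values of $d$ are absorbed into $c$. An $\eps$-accurate estimate lies within $3\eps$ of $\Delta_\sigma^\circ$, so it identifies $\sigma$. Success with probability $2/3$ for every embedding therefore forces $\mathrm{TV}(\mathbf Q_+^{(n)},\mathbf Q_-^{(n)})\ge1/3$. Now apply Lemma~\ref{lem:percolation} with $k=\lceil3^{\tau/3000}\rceil$.
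\end{proof}

\begin{remark}[Why the squared loss is special]
Its derivative is linear, so one gradient step lengthens a path by one vertex. This explains the saving of order $1/\tau$ in the first row of Table~\ref{tab:main}. A nonlinear derivative makes the trees branch, and part (b) shows that no estimator avoids the resulting cost.
\end{remark}

\begin{remark}[Optimal risk]
Both parts also hold for estimating the unconstrained optimum $\Phi(2)$. The estimator computes it along the way, and the hard pair separates it by \eqref{eq:minus} and \eqref{eq:plus}.
\end{remark}

\subsection{The Threshold for Consistency}

\begin{corollary}[Consistency threshold]
\label{cor:threshold}
Fix $K$, $\beta$ and $\mu$, and let $d_n$ be a sequence of dimensions. The following are equivalent:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item for every $\eps$, we have $n\ge n^*(d_n,\eps)$ for all large $n$;
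\item $\limsup_n \log d_n/\log n\le1$.
\end{enumerate}
The equivalence remains true if the loss is fixed to be the standard logistic loss.
\end{corollary}

\begin{proof}[Proof sketch]
Theorem~\ref{thm:main}(a) gives sufficiency. For necessity we use the chain without its rare samples, which keeps $K$ fixed. See Appendix~\ref{app:threshold}.
\end{proof}

\section{Consequences for Fairness--Utility Evaluation}
\label{sec:eval}

\subsection{When ``Fairness Is Free'' Is an Artifact}

Grant an evaluation protocol the exact fair optimum and an infinite test set. If its baseline is $\hat\theta$, it reports the price $\Phi(\alpha)-\Risk(\hat\theta)$.

\begin{proposition}[Every baseline can miss the price]
\label{prop:baseline}
Take the standard logistic loss, $\mu=0$, $K=2$, $\pi_0=\pi_1=1/2$ and $\alpha\le1/16$. For every learner with $\|\hat\theta\|\le1$ there is an admissible instance with
\[
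\Delta(\alpha)\ge\frac1{16}\qquad\text{and}\qquad
\E\big[\Phi(\alpha)-\Risk(\hat\theta)\big]\le\frac18\sqrt{\frac{n_1}d}.
\]
\end{proposition}

This covers every choice of group weights. With $n_1=d/\log d$, for example, the upper bound on the reported price tends to zero, while the true price can be estimated consistently.

\subsection{Auditing a Model That Cannot Be Trained}

When $\mu>0$, let $\theta_\alpha$ be the unique minimizer defining $\Phi(\alpha)$.

\begin{corollary}[Statistics of the population-optimal model]
\label{cor:audit}
Let $\mu>0$, and let $\chi(u,y)$ be $1$-Lipschitz in $u$ with $|\chi(0,y)|\le1$. A sample of the size in Theorem~\ref{thm:main}(a) suffices to estimate $\E_a\chi(\ip{\theta_\alpha}X,Y)$ within $O(\sqrt{\eps/\mu})$, for both groups and all $\alpha\ge\eps$, with probability at least $2/3$.
\end{corollary}

Thus the accuracy and group acceptance rates of a softly thresholded population-optimal model can be predicted without finding that model.

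\subsection{The Zero-One Loss Admits No Saving}
\label{sec:zeroone}

Let $\Delta_{01}(\alpha)$ be the price of fairness as defined in \cite{AA26}, with the zero-one loss and the class of randomized mixtures of affine halfspaces. Here the constraint is that the two acceptance rates differ by at most $\alpha$.

\begin{proposition}[Zero-one loss]
\label{prop:zeroone}
Fix $\alpha\in(0,1/8]$ and $\pi_0=\pi_1=1/2$, and let $\eps\le1/40$. Estimating $\Delta_{01}(\alpha)$ within $\eps$ with probability $2/3$ takes $\Theta(d/\eps^2)$ minority samples. The upper bound is attained by comparing the constrained and unconstrained importance-weighted empirical minima. The lower bound holds even when $P_0$ is known and the minority features are standard Gaussian.
\end{proposition}

\section{Implementation}

Algorithm~\ref{alg:main} collects the steps. A tree moment is estimated by passing one vector from each vertex to its parent, so for fixed $\eps$ and $K$ the algorithm uses $O(nd)$ arithmetic operations once the vertex functions have been evaluated. The target proportions enter only through the expansion. No model is fitted to the data.

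\begin{algorithm}[h]
\caption{Measuring the Price of Fairness from Tree Moments}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} samples from both groups, target proportions, accuracy $\eps$
\STATE Form $n$ draws from the balanced mixture $\bar P$
\STATE Build $\mathcal G$ and the expansions $\tilde\varphi$ of Lemma~\ref{lem:approx} at accuracy $\eps/22$
\STATE Estimate each tree moment, using a separate batch for each vertex
\STATE Substitute these estimates into $\tilde\varphi$ to obtain $\hat\varphi$
\STATE $\widehat\Phi(\alpha)\gets\max_{\mathcal G}\{\hat\varphi(\lambda,\nu)-\alpha|\lambda|-\nu/2\}$
\STATE \textbf{Output:} the curve $\widehat\Delta(\alpha)=\widehat\Phi(\alpha)-\widehat\Phi(2)$
\end{algorithmic}
\end{algorithm}

\section{Discussion and Limitations}

\paragraph{How large is the saving?}
For each fixed accuracy, measuring is polynomially cheaper than learning. For ill-conditioned problems, however, the exponent is very close to one. A large worst-case saving therefore requires further assumptions on the data.

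\paragraph{Guidance for evaluation.}
When the minority sample is small relative to the dimension, a small observed gap is weak evidence that fairness is cheap, even after reweighting. Reports should state the minority sample size and the dimension, and say whether the price refers to a convex loss or to classification error.

\paragraph{Limitations.}
The results concern what is statistically possible. The constant $C$ is enormous, we have run no experiments, and we do not claim that Algorithm~\ref{alg:main} is practical. The bounds on $\log k_\pm$ differ by a factor of order $\log(1/\eps)\log(K/\eps)$. Theorem~\ref{thm:main}(b) lets $K$ grow as $\eps^{-2}$; for fixed $K$ we determine the consistency threshold but not the best exponent. We treat linear scores, two groups and one constraint.

\section{Conclusion}

For convex linear models, the true price of fairness can be measured before a useful model can be learned. Consistent measurement is possible exactly when $d\le n^{1+o(1)}$. At a fixed accuracy, the worst-case saving over learning is governed by the iteration complexity of accelerated gradient descent.

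\section*{Impact Statement}

An estimate of what a fairness constraint costs does not decide whether to impose it. Our results also give no reason to collect fewer minority samples, since a model that serves the group well still needs them.

\appendix

\section{Proofs of Main Results}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:variance} (Variance Bound)}
\label{app:variance}

Let $\Psi$ be the product inside the expectation that defines the tree moment. Assign disjoint batches of $N=\lfloor n/k\rfloor$ samples to the vertices, and average $\Psi$ over the $N^k$ ways of choosing one sample per vertex. The average is unbiased.

Two choices that agree exactly on a vertex set $S$ have covariance $\operatorname{Var}(\E[\Psi\mid Z_S])$. They form at most a fraction $N^{-|S|}$ of all pairs. It therefore suffices to prove
\begin{equation}
\E\big(\E[\Psi\mid Z_S]\big)^2\le C(k,K)\,d^{|S|-1}\qquad\text{for }S\ne\emptyset .
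\label{eq:conditional}
\end{equation}

By H\"older's inequality and Assumption~\ref{ass:features}, any fixed vectors $w_1,\dots,w_r$ with $r\le k$ satisfy
\begin{equation}
\E\prod_i\ip X{w_i}^2\le C\prod_i\|w_i\|^2,\qquad
\E\Big[\|X\|^2\prod_i\ip X{w_i}^2\Big]\le Cd\prod_i\|w_i\|^2,
\label{eq:holder}
\end{equation}
where $C=C(k,K)$. For the second bound, expand $\|X\|^2$ in coordinates.

Root the tree at a vertex $v_0\in S$. Working upward from the leaves, define for each $v\ne v_0$
\[
W_v=\begin{cases}
f_v(Y_v,A_v)\,X_v\prod_{c}\ip{X_v}{W_c},&v\in S,\\[2pt]
\E_{Z_v}\big[f_v(Y_v,A_v)\,X_v\prod_{c}\ip{X_v}{W_c}\big],&v\notin S,
\end{cases}
\]
where $c$ ranges over the children of $v$. The vectors $W_c$ of these children are independent of one another and of $Z_v$. By multilinearity,
\[
\E[\Psi\mid Z_S]=f_{v_0}(Y_{v_0},A_{v_0})\prod_c\ip{X_{v_0}}{W_c}.
\]

For $v\in S\setminus\{v_0\}$, the second bound in \eqref{eq:holder} gives $\E\|W_v\|^2\le Cd\prod_c\E\|W_c\|^2$. For $v\notin S$, test $W_v$ against a unit vector. Cauchy--Schwarz and the first bound give $\|W_v\|^2\le C\prod_c\|W_c\|^2$. At the root, the first bound applies directly. A factor $d$ thus arises only at the vertices of $S\setminus\{v_0\}$, which proves \eqref{eq:conditional}. \qed

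\subsection{Proof of Lemma~\ref{lem:approx} (Tree Approximation)}
\label{app:approx}

We first record a standard weighted approximation bound.

\begin{lemma}
\label{lem:poly}
Let $g:\R\to\R$ be $\Lambda$-Lipschitz with $|g(0)|\le\Lambda$, and let $b\ge1$. For every integer $D\ge1$ there is a polynomial $\tilde g$ of degree at most $D$ with
\[
|g(u)-\tilde g(u)|\le \frac{C\Lambda b}{\sqrt D}\,e^{u^2/(2b^2)}\qquad\text{for all }u\in\R,
\]
where $C$ is absolute. Its coefficients depend measurably on $g$ and are bounded in terms of $\Lambda,b,D$.
\end{lemma}

\begin{proof}
Let $W=b\sqrt{8D}$ and let $\tilde g$ be the best uniform approximation to $g$ on $[-W,W]$. It depends continuously on the restriction of $g$. By Jackson's theorem, the error on this interval is at most $C\Lambda W/D$ \cite{DL93}. Also $|\tilde g|\le4\Lambda W$ there, which bounds the coefficients.

By Chebyshev's extremal inequality, a polynomial of degree $D$ that is bounded by one on $[-1,1]$ is bounded by $(2|t|)^D$ at $|t|\ge1$ \cite{DL93}. So for $|u|=tW$ with $t\ge1$,
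\[
|g(u)-\tilde g(u)|\le5\Lambda W(2t)^D\le5\Lambda We^{Dt^2}\le\frac{5\Lambda W}{D}\,e^{4Dt^2}.
\]
Since $4Dt^2=u^2/(2b^2)$, the claim follows.
\end{proof}

In the rest of this subsection, $C$ denotes absolute constants.

\paragraph{Step 1: smoothing.}
If $\beta>1/\eps$, replace $\ell(u,y)$ by its Moreau envelope $\min_v\{\ell(v,y)+(u-v)^2/(2\eps)\}$. The envelope is convex, $1$-Lipschitz and $1/\eps$-smooth, and it lies between $\ell-\eps/2$ and $\ell$. The replacement changes $\Risk$ and $\Phi$ by at most $\eps/2$. From now on the loss is $\bar\beta$-smooth, and we normalize it so that $\ell(0,y)=0$.

\paragraph{Step 2: duality.}
Put
\[
F_{\lambda,\nu}(\theta)=\Risk(\theta)+\lambda\ip m\theta+\frac\nu2\|\theta\|^2,\qquad
\varphi(\lambda,\nu)=\inf_{\theta\in\R^d}F_{\lambda,\nu}(\theta)\le0 .
\]
The point $\theta=0$ is strictly feasible, so
\[
\Phi(\alpha)=\max_{\lambda\in\R,\ \nu\ge0}\big\{\varphi(\lambda,\nu)-\alpha|\lambda|-\nu/2\big\}.
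\]
Since $\Phi(\alpha)\ge-1$ and $\alpha\ge\eps$, a maximizer has $|\lambda|\le1/\eps$ and $\nu\le2$. Define
\[
\mathcal G=\big(\eps^3\mathbb Z\cap[-1/\eps,1/\eps]\big)\times\big(\eps\mathbb Z\cap(0,3]\big).
\]
The function $\varphi$ is nondecreasing in $\nu$, so rounding $\nu$ up to a positive multiple of $\eps$ loses at most $\eps/2$. For $\nu\ge\eps$ and $|\lambda|\le1/\eps$, the minimizer of $F_{\lambda,\nu}$ has norm at most $(1+2|\lambda|)/\nu\le3/\eps^2$. Hence $\varphi$ is $6/\eps^2$-Lipschitz in $\lambda$ on this range, and rounding $\lambda$ toward zero loses at most $6\eps$. The maximum over $\mathcal G$ is therefore within $6.5\eps$ of $\Phi(\alpha)$.

It remains to approximate $\varphi$ within $3\eps$ at each grid point.

\paragraph{Step 3: one accelerated step.}
Fix a grid point. Write $F=F_{\lambda,\nu}$, let $\theta^*$ be its minimizer, and put $\rho=\mu+\nu\in[\bar\mu,4]$. The function $F$ is $\rho$-strongly convex. It is $S$-smooth with $S=\bar\beta+\rho$, because $\E_aXX^\top\preceq I$. Let $q=\sqrt{\rho/S}\ge1/(3\tau)$. From a state $(\theta,z)$, Nesterov's method sets
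\[
\omega=\frac{\theta+qz}{1+q},\qquad g=\nabla F(\omega),\qquad
\theta^+=\omega-\frac gS,\qquad z^+=(1-q)z+q\omega-\frac q\rho\,g .
\]
Define the potential $\mathcal E(\theta,z)=F(\theta)-F(\theta^*)+\frac\rho2\|z-\theta^*\|^2$.

Smoothness gives $F(\theta^+)\le F(\omega)-\|g\|^2/(2S)$. Convexity of the squared norm and the identity $q(z-\omega)=\omega-\theta$ give
\begin{align*}
\tfrac\rho2\|z^+-\theta^*\|^2\le{}&(1-q)\big[\tfrac\rho2\|z-\theta^*\|^2+\ip g{\theta-\omega}\big]\\
&+q\big[\tfrac\rho2\|\omega-\theta^*\|^2+\ip g{\theta^*-\omega}\big]+\frac{\|g\|^2}{2S}.
\end{align*}
Adding the two bounds and using strong convexity at $\omega$, we obtain from every state
\begin{equation}
\mathcal E(\theta^+,z^+)\le(1-q)\,\mathcal E(\theta,z).
\label{eq:potential}
\end{equation}

\paragraph{Step 4: polynomial gradients.}
Start at $\theta_0=z_0=0$. The initial potential is at most $E_0=9S/\eps^4$, and $\eps\le E_0\le\eps^{-C}$. On the set $\{\mathcal E\le E_0\}$, strong convexity shows that $\theta$, $z$ and $\omega$ have norm at most some $B=\eps^{-C}$. On the unit neighborhood of this set, $\mathcal E$ is $\eps^{-C}$-Lipschitz.

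An error of norm $2\eta$ in $g$ moves each of $\theta^+$ and $z^+$ by at most $2\eta/\eps$. We may thus choose $\eta=\eps^{C}\le\eps/2$ so that, from any state in the set, such an error adds at most $q\eps$ to the left side of \eqref{eq:potential}.

Apply Lemma~\ref{lem:poly} to $\partial_u\ell(\cdot,y)$ and to $\ell(\cdot,y)$, with $\Lambda=1/\eps$ and $b=KB$. For a degree $D\le(K/\eps)^C$, this gives polynomials $\tilde g_y$ and $\tilde\ell_y$ with pointwise error at most $\eta\,e^{u^2/(2b^2)}$. For $\|\theta\|\le B$, Assumption~\ref{ass:features} shows that their errors at $(\ip\theta X,Y)$ have $L^2(P_a)$ norm at most $\sqrt2\,\eta$. With expectations under $\bar P$, define
\begin{align*}
\widetilde G(\theta)&=\E\big[2\pi_A\,\tilde g_Y(\ip\theta X)\,X\big]+\lambda m+\rho\theta,\\
\widetilde F(\theta)&=\E\big[2\pi_A\,\tilde\ell_Y(\ip\theta X)\big]+\lambda\ip m\theta+\tfrac\rho2\|\theta\|^2 .
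\end{align*}
By Cauchy--Schwarz, $\|\widetilde G-\nabla F\|\le2\eta$ and $|\widetilde F-F|\le2\eta$ on the ball of radius $B$.

Run the method with $g=\widetilde G(\omega)$. By induction, the potentials satisfy $\mathcal E_{t+1}\le(1-q)\mathcal E_t+q\eps\le E_0$. After $t_*=\lceil q^{-1}\log(E_0/\eps)\rceil=O(\tau\log(1/\eps))$ steps we have $\mathcal E_{t_*}\le2\eps$. Hence
\[
\tilde\varphi(\lambda,\nu):=\widetilde F(\theta_{t_*})
\]
is within $3\eps$ of $\varphi(\lambda,\nu)$. The errors of Steps 1, 2 and 4 total $10\eps$.

\paragraph{Step 5: expansion into trees.}
Define a \emph{tree vector} like a tree moment, but for a rooted tree and with the extra factor $X_{\mathrm{root}}$. For example, $m=2\,\E[(2A-1)X]$ is twice a tree vector with one vertex.

Let $w_1,\dots,w_r$ be tree vectors. Then $\E[f(Y,A)\prod_i\ip{w_i}X]$ is the tree moment obtained by joining their roots to a new vertex, and $\E[f(Y,A)X\prod_i\ip{w_i}X]$ is the corresponding tree vector. The inner product $\ip{w_1}{w_2}$ is the tree moment obtained by joining the two roots.

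Consequently $\theta_t$ and $z_t$ are linear combinations of tree vectors with at most $(D+1)^t$ vertices. The value $\tilde\varphi$ is a linear combination of tree moments with at most $(D+1)^{t_*+1}$ vertices, which is the claimed size. The vertex functions are constant multiples of $2A-1$, or of $\pi_A$ times a coefficient of $\tilde g_Y$ or $\tilde\ell_Y$. The expansion is formal, so it does not depend on $d$ or on the distributions. Its length and coefficients are bounded in terms of $\eps$ and $K$. \qed

\subsection{Proof of Lemma~\ref{lem:percolation} (Indistinguishability)}
\label{app:percolation}

Let $\sigma$ be a uniform sign, and draw the data from $\mathbf Q_\sigma^{(n)}$. View the features as a matrix $\mathbf X$ with a row $v$ for each sample and a column $(j,i)$ for each coordinate. Let $\mathbf O=(O_1,\dots,O_n)$.

\paragraph{Step 1: from noise to erasures.}
Generate each entry in two stages. First draw a sign $B_{v,ji}$ with conditional mean $\xi_j^{(v)}u_{ji}/M$. Then multiply it by $s$ and by an independent sign of mean $\sqrt\eta$, where $\eta=M^2/(s^2L)$. This reproduces \eqref{eq:embed}.

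We use the strong data-processing inequality for the binary symmetric channel \cite{AG76,PW20}. It states that if $B'$ is a sign $B$ multiplied by a sign of mean $\sqrt\eta$ that is independent of $(U,B)$, then $I(U;B')\le\eta\,I(U;B)$. The right side is exactly the information obtained by revealing $B$ with probability $\eta$.

Apply this inequality to one entry at a time, conditionally on $\mathbf O$ and on the current observations of all other entries. The chain rule gives
\begin{equation}
I(\sigma;\mathbf O,\mathbf X)\le I(\sigma;\mathbf O,B_{\mathcal S}\mid\mathcal S),
\label{eq:erasure}
\end{equation}
where $\mathcal S$ contains each entry independently with probability $\eta$. Regard $\mathcal S$ as a bipartite graph between rows and columns. Call it \emph{good} if it is a forest and each component has fewer than $k$ rows.

\paragraph{Step 2: good graphs reveal nothing.}
Fix a good $\mathcal S$. The law of $(\mathbf O,B_{\mathcal S})$ given $\sigma$ is determined by the numbers
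\[
\E\Big[\one\{\mathbf O=\mathbf o\}\prod_{e\in F}B_e\,\Big|\,\sigma\Big],\qquad F\subseteq\mathcal S .
\]
Averaging over $u$ shows that such a number vanishes unless every column has even degree in $F$. In that case it equals
\[
M^{-|F|}\prod_{v=1}^n\E_{Q_\sigma}\Big[\one\{O=o_v\}\prod_{(j,i):\,(v,ji)\in F}\xi_j\Big].
\]
At each column $(j,i)$, pair up the incident edges of $F$, and replace each pair by an edge of color $j$ between its two rows. The result is a forest on the rows, because a cycle would give a closed trail in $F$. Its components have fewer than $k$ vertices. The displayed product is the product of their colored tree moments, so it does not depend on $\sigma$.

The right side of \eqref{eq:erasure} is therefore at most $\Pr(\mathcal S\text{ is not good})\log2$.

\paragraph{Step 3: the graph is usually good.}
Here $C$ depends only on $k,T,M,s$. The expected number of cycles is at most
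\[
\sum_{l\ge2}(nTL\eta^2)^l\le\sum_{l\ge2}(Cn/L)^l .
\]
A component with at least $k$ rows contains a tree with exactly $k$ rows and $l\le k-1$ columns. To see this, grow the tree one row at a time, adding at most one column per new row. Such a tree has $k+l-1$ edges, so the expected number of them is at most
\[
C\sum_{l=1}^{k-1}n^k(TL)^l\eta^{k+l-1}\le C\,\frac{n^k}{L^{k-1}} .
\]
If $n\le cL^{1-1/k}$ and $c$ is small, the two bounds sum to at most $1/32$. Pinsker's inequality then gives
\[
\tfrac12\,\mathrm{TV}\big(\mathbf Q_+^{(n)},\mathbf Q_-^{(n)}\big)^2\le I(\sigma;\mathbf O,\mathbf X)\le\tfrac1{32},
\]
which proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:hard} (A Hard Pair)}
\label{app:hard}

The loss is $1$-Lipschitz and $w/4$-smooth, so it is admissible. It satisfies
\[
\ell(z,y)-\ell(0,y)=\psi(z)-yz/2,\qquad \psi(z)=w^{-1}\log\cosh(wz/2).
\]
The function $\psi$ is even and convex, and
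\begin{equation}
0\le\psi(z)\le\min\{wz^2/8,\,|z|/2\},\qquad \psi(z)\ge xz-4x^2/w\quad\text{for }|x|\le1/2 .
\label{eq:psi}
\end{equation}
The last bound holds because the convex conjugate of $\log\cosh$ at $a\in[-1,1]$ is $\frac{1+a}2\log(1+a)+\frac{1-a}2\log(1-a)\le a^2$.

\paragraph{The construction.}
Let $T=2h+1$ be the largest odd integer not exceeding $\tau/600$. Then $h\ge1$ and $h\ge\tau/3000$. Set
\[
r=\frac{\sqrt T}2,\qquad M=\frac T\eps,\qquad p=\frac{r^2}{r^2+M^2},\qquad
\gamma=\sqrt{\frac{w\eps}{4T}},\qquad s=\eps .
\]
Let $\be_0,\dots,\be_T$ be the standard basis of $\R^{T+1}$. Under $Q_\sigma$, draw independent uniform signs $Y$ and $\zeta$, and an independent uniform $J\in\{0,\dots,T-1\}$. Independently of these, choose a type and put
\[
(\xi_0,\dots,\xi_T)=\begin{cases}
2\sigma\gamma Y\be_T&\text{with probability }1/2\quad\text{(source)},\\
\zeta r(\be_J-\be_{J+1})&\text{with probability }(1-p)/2\quad\text{(common link)},\\
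\zeta M(\be_J+\be_{J+1})&\text{with probability }p/2\quad\text{(rare link)}.
\end{cases}
\]
The observed part is $O=(\xi_0,Y)$. In group 1 the feature vector consists of $X_0=\xi_0$ and the embedding \eqref{eq:embed} of $(\xi_1,\dots,\xi_T)$. In group 0 we set $Y=1$, $X_0=\gamma$ and all other features to zero. The choice of $p$ ensures that
\begin{equation}
(1-p)r^2=pM^2 .
\label{eq:cancel}
\end{equation}

\paragraph{Proof of (i).}
Consider the factor of one vertex in \eqref{eq:colored}. There are three kinds of contribution.
\begin{itemize}[itemsep=1pt]
\item The source contributes only if $o_v$ has $\xi_0=0$ and all incident colors are $T$. Its contribution is proportional to $\sigma^{\deg v}$.
\item Links with $J=0$ contribute only if $o_v$ has $\xi_0\ne0$ and all incident colors are $1$.
\item Links with $J\ge1$ contribute only if $o_v$ has $\xi_0=0$, the degree is even, and the incident colors lie in $\{J,J+1\}$. By \eqref{eq:cancel}, they contribute zero if the degree is two and the colors differ.
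\end{itemize}
The link contributions do not depend on $\sigma$.

Suppose that $t_{Q_+}(H)\ne t_{Q_-}(H)$. Changing $\sigma$ can only change the sign of a factor, so all factors are nonzero. In particular, the colors at any vertex differ by at most one. A vertex of odd degree either has only color $T$, and its factor changes sign with $\sigma$, or has only color $1$, and its factor does not. Factors of even degree do not change.

Thus the number of odd-degree vertices with color $T$ is odd. The total number of odd-degree vertices is even, so some vertex has color $1$. Since $H$ is connected,
\begin{equation}
H\text{ has an edge of every color }1,\dots,T .
\label{eq:colors}
\end{equation}

Let $\delta(j)=\min(j-1,T-j)$. We claim that deleting an edge of color $j$ leaves at least $3^{\delta(j)}$ vertices on each side. We use induction on the size of the side.

The claim is trivial if $\delta(j)=0$. Otherwise $j\notin\{1,T\}$, so the endpoint $v$ on this side has even degree. If the degree is two, the other edge at $v$ also has color $j$, and we apply the induction hypothesis to its far side. If the degree is at least four, then $v$ has three other edges whose colors $j'$ satisfy $\delta(j')\ge\delta(j)-1$. Their far sides are disjoint, and together contain at least $3\cdot3^{\delta(j)-1}$ vertices. This proves the claim.

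By \eqref{eq:colors}, some edge has color $h+1$, for which $\delta=h$. Hence $H$ has at least $3^h\ge3^{\tau/3000}$ vertices.

\paragraph{Proof of (ii).}
Group 0 clearly satisfies the assumption. For group 1, write $\xi=(\xi_0,\dots,\xi_T)$ and $X=U\xi+N$. Here $U$ is the linear isometry that keeps coordinate $0$ and sends $\be_j$ to the vector $(u_{ji})_i/\sqrt L$ in block $j$. Given $(\xi,Y)$, the coordinates of $N$ are independent and centered, and each lies in an interval of length $2\eps$. For a unit vector $v$, Hoeffding's lemma shows that $\ip vN$ is conditionally sub-Gaussian with variance proxy $\eps^2$.

The vector $\xi$ has mean zero. By \eqref{eq:cancel} its covariance is diagonal, with entries at most $2r^2/T+2\gamma^2\le0.51$. Hence $\E_1\ip vX^2\le0.51+\eps^2\le1$. Moreover $\ip vX^2\le4M^2+2\ip vN^2$ and $M\le\tau/(600\eps)\le K/600$. Therefore
\[
\E_1e^{\ip vX^2/K^2}\le e^{4M^2/K^2}\big(1-4\eps^2/K^2\big)^{-1/2}\le2 .
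\]

\paragraph{Proof of (iii).}
For $\|\theta\|\le1$, put $t=U^\top\theta\in\R^{T+1}$. Since $\E_1X=0$, the fairness constraint at $\alpha=\eps$ is $\gamma|t_0|\le\eps$. Define
\begin{equation}
G_\sigma(t)=\frac{\psi(\gamma t_0)}2+\frac{\psi(2\gamma t_T)}4
+\frac1{4T}\sum_{j=0}^{T-1}\psi\big(r(t_j-t_{j+1})\big)
-\frac\gamma4(t_0+\sigma t_T)+\frac\mu2\|t\|^2 .
\label{eq:G}
\end{equation}
Removing the noise $N$ changes the risk by at most $\eps/2$. By \eqref{eq:psi}, replacing the rare links by common ones then changes it by at most $pM/4\le r^2/(4M)=\eps/16$. Thus
\[
\Big|\Risk(\theta)-G_\sigma(t)-\frac\mu2\big(\|\theta\|^2-\|t\|^2\big)\Big|\le\eps .
\]
We have $\|\theta\|\ge\|t\|$, with equality at $\theta=Ut$. So $\Phi(2)$ and $\Phi(\eps)$ are within $\eps$ of the corresponding minima of $G_\sigma$. Consequently $\Delta(\eps)$ is within $2\eps$ of
\[
\Delta_\sigma^\circ:=\min_{\|t\|\le1,\ \gamma|t_0|\le\eps}G_\sigma(t)-\min_{\|t\|\le1}G_\sigma(t).
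\]

The two constrained minima differ by at most $\eps/2$, because $G_-(-t)-G_+(t)=\gamma t_0/2$. It remains to separate the unconstrained minima.

For $\sigma=-$, let $z=r(t_0-t_T)/T$ and $x=\gamma T/r=\sqrt{w\eps}\le1/10$. Jensen's inequality and \eqref{eq:psi} give, for every $t$,
\begin{equation}
G_-(t)\ge\tfrac14\big(\psi(z)-xz\big)\ge-x^2/w=-\eps .
\label{eq:minus}
\end{equation}

For $\sigma=+$, take every coordinate of $t$ equal to $20\eps/\gamma$. Since $w\ge\bar\beta/100$ and $T\le\tau/600$,
\[
\|t\|^2\le\frac{3200\,T^2\eps}{w}\le\frac\eps{\bar\mu}\le1 .
\]
So $t$ is feasible and its ridge term is at most $\eps/2$. By \eqref{eq:psi},
\begin{equation}
G_+(t)\le75w\eps^2-10\eps+\eps/2\le-8.5\eps .
\label{eq:plus}
\end{equation}
Combining these bounds gives $\Delta_+^\circ-\Delta_-^\circ\ge8.5\eps-\eps-\eps/2=7\eps$. \qed

\subsection{Proof of Corollary~\ref{cor:threshold} (Consistency Threshold)}
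\label{app:threshold}

If $d_n\le n^{1+o(1)}$, then $Cd_n^{1-1/k_+}\le n$ for all large $n$. So (ii) implies (i).

For the converse, it suffices to show that for every $T\ge3$ there is an $\eps>0$ with $n^*(d,\eps)\ge c\,d^{1-1/T}$. Indeed, if $d_n\ge n^{1+a}$ infinitely often for some $a>0$, choose $T$ with $(1+a)(1-1/T)>1$.

Use the construction of Appendix~\ref{app:hard} with $w=1$, $p=0$, $r=M=1/2$ and $s=\eps$. The parameters $\gamma\le1/4$ and $\eps\le1/2$ are chosen below. Now $\|\xi\|^2\le1/2$, so $\E_1\ip vX^2\le1/2+\eps^2\le1$. The exponential moment is at most $e^{1/4}(1-\eps^2)^{-1/2}\le2$ for every $K\ge2$.

The proof of \eqref{eq:colors} did not use \eqref{eq:cancel}. Hence the colored tree moments agree on all trees with fewer than $T$ vertices.

We claim that $\min_{\|t\|\le1}G_+<\min_{\|t\|\le1}G_-$ for small $\gamma$. If $\mu=0$, the constant positive unit vector gives $G_+\le-\gamma/(2\sqrt{T+1})+O(\gamma^2)$, whereas the argument for \eqref{eq:minus} gives $G_-\ge-4\gamma^2T^2$.

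If $\mu>0$, the minimizers have norm $O(\gamma/\mu)$. Taylor expansion of \eqref{eq:G} then gives
\[
\min_{\|t\|\le1}G_\sigma=-\frac{\gamma^2}{32}(\be_0+\sigma\be_T)^\top\Gamma^{-1}(\be_0+\sigma\be_T)+o(\gamma^2),
\]
where $\Gamma$ is $\mu I$ plus $r^2/(16T)$ times the Laplacian of the path on $\{0,\dots,T\}$. The Neumann series for $\Gamma^{-1}$ has nonnegative terms, and the path is connected, so $(\Gamma^{-1})_{0T}>0$. This proves the claim.

Fix such a $\gamma$, and choose $\eps$ to be at most one eighth of the gap between the two minima. As in Appendix~\ref{app:hard}, $\Delta(\eps)$ is within $2\eps$ of $\Delta_\sigma^\circ$, and $\Delta_+^\circ-\Delta_-^\circ\ge7\eps$. The proof of Theorem~\ref{thm:main}(b) now applies with $k=T$. \qed

\subsection{Proof of Proposition~\ref{prop:baseline} (Every Baseline Can Miss the Price)}

Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $Y=1$ in both groups. Take $X=0$ in group 0 and $X\sim\mathcal N(v/2,I/2)$ in group 1. Assumption~\ref{ass:features} holds with $K=2$, and $m=v/2$. With $\psi$ as above and $w=1$,
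\[
\Risk(\theta)=\tfrac12\E_1\psi(\ip\theta X)-\tfrac14\ip m\theta .
\]
Hence $-\alpha/4\le\Phi(\alpha)\le0$ and $\Risk(v)\le3/64-1/8=-5/64$. It follows that $\Delta(\alpha)\ge1/16$. It also follows that $\Phi(\alpha)-\Risk(\hat\theta)\le\ip{\hat\theta}v/8$.

Each sign $\sqrt d\,v_i$ is observed through an independent Gaussian channel with signal-to-noise ratio $x=n_1/(2d)$. The second moment of its posterior mean equals $\E\tanh(x+\sqrt x\,G)$, where $G$ is standard normal. This is at most $x$, because $\tanh$ is odd and $1$-Lipschitz. Therefore
\[
\E\ip{\hat\theta}v\le\big(\E\|\E[v\mid\text{data}]\|^2\big)^{1/2}\le\sqrt x .
\]
The claimed bound holds on average over $v$, and hence for some $v$. \qed

\subsection{Proof of Corollary~\ref{cor:audit} (Statistics of the Population-Optimal Model)}

Work on the event that all grid values are estimated within $O(\eps)$. Let $(\lambda,\nu)$ attain $\widehat\Phi(\alpha)$. Then
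\[
\varphi(\lambda,\nu)-\alpha|\lambda|-\nu/2\ge\Phi(\alpha)-O(\eps).
\]
Feasibility of $\theta_\alpha$ gives
\[
F_{\lambda,\nu}(\theta_\alpha)-\alpha|\lambda|-\nu/2\le\Phi(\alpha)+O(\eps),
\]
where the last term accounts for smoothing. Thus both $\theta_\alpha$ and the iterate $\theta_{t_*}$ are $O(\eps)$-minimizers of $F_{\lambda,\nu}$. By strong convexity they are within $O(\sqrt{\eps/\mu})$ of each other.

The map $\theta\mapsto\E_a\chi(\ip\theta X,Y)$ is $1$-Lipschitz, so it suffices to estimate it at $\theta_{t_*}$. Replace $\chi(\cdot,y)$ by its polynomial of degree $D$ from Lemma~\ref{lem:poly}, at a cost of $O(\eps)$. The result is a combination of tree moments with at most $(D+1)^{t_*+1}$ vertices. After enlarging $C$, Lemma~\ref{lem:variance} estimates these combinations and the grid values simultaneously, for both groups and every grid point. \qed

\subsection{Proof of Proposition~\ref{prop:zeroone} (Zero-One Loss)}

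\paragraph{Upper bound.}
Affine halfspaces have VC dimension $d+1$. With probability at least $2/3$, their empirical group risks and acceptance rates are therefore uniformly within $\delta=O(\sqrt{d/n})$ of the true values \cite{T94}. The same holds for mixtures.

Suppose $2\delta\le\alpha$. A classifier with parity gap at most $\alpha+2\delta$ becomes feasible when it is mixed with a constant classifier that has weight $2\delta/\alpha$. This raises its risk by at most $2\delta/\alpha$. Applying the observation to both the empirical and the population problem shows that the empirical price is within $O(\delta/\alpha)$ of $\Delta_{01}(\alpha)$.

\paragraph{Lower bound.}
We use a hidden-direction argument of the kind in \cite{DKS17}. In group 0 let $X=0$ and $Y=-1$. In group 1 let $X\sim\mathcal N(0,I)$.

Under the null, $Y$ is an independent uniform sign in group 1. Rejecting everyone is then fair and optimal, so $\Delta_{01}(\alpha)=0$.

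Under the alternative, $\E_1[Y\mid X]=\gamma\,g(\ip vX)$, where $\gamma=40\eps$, the vector $v$ is uniform on $\{\pm d^{-1/2}\}^d$, and
\[
g(z)=\operatorname{sign}(z)\operatorname{sign}(z_0-|z|),\qquad z_0=\sqrt{2\log2}.
\]
For a standard normal $G$ we have $\E g(G)=\E[Gg(G)]=0$ and
\[
\E[g(G)\one\{G>0\}]=\tfrac12-2\Pr(G>z_0)>\tfrac14 .
\]
Relative to rejecting everyone, the halfspace $\{\ip vx>0\}$ therefore lowers the risk by at least $\gamma/8$. A classifier with acceptance rates $q_0$ and $q_1\le q_0+\alpha$ lowers it by at most $(\gamma q_1-q_0)/2\le\gamma/16$. Hence $\Delta_{01}(\alpha)\ge\gamma/16>2\eps$.

The Hermite coefficients of $g$ of degrees zero and one vanish, so $|\E_1[g(\ip vX)g(\ip{v'}X)]|\le\ip v{v'}^2$. Let $v'$ be an independent copy of $v$. The chi-squared divergence of the mixed alternative from the null is then at most
\[
\E\exp\big(n\gamma^2\ip v{v'}^2\big)-1\le\big(1-2n\gamma^2/d\big)^{-1/2}-1 .
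\]
For $n\le d/(8\gamma^2)$ this is less than $1/4$, so the total variation distance is less than $1/4$. An estimator that succeeds with probability $2/3$ would force it to be at least $1/3$. \qed

\end{document}
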